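\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\mm}{\mathbf{m}}
\DeclareMathOperator{\tr}{tr}

\title{On Exact Sampling of Partition-Constrained Determinantal Point Processes without Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal Point Processes (DPPs) select diverse subsets of a data set by weighting each subset with a principal minor of a kernel. A Partition-DPP also prescribes how many items come from each part of the data. Kathuria and Deshpande found a formula for its conditional marginals and deduced that it can be sampled exactly in polynomial time when the number of parts is constant. Both their proof and the later one by Celis et al.\ encode the required sums of minors in a multivariate polynomial and recover them by interpolation.

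We give a self-contained proof that rests on one cofactor expansion and one step of row reduction. The marginals of all items appear together on the diagonal of a matrix, and this matrix obeys a one-line recurrence of Faddeev--LeVerrier type. The sampler uses no polynomial and calls no determinant routine. For $m$ items and quotas $k_1,\dotsc,k_p$ with sum $k$, it takes $\mathcal{O}(km^3\prod_l(k_l+1))$ arithmetic operations, given the kernel.
\end{abstract}

\section{Introduction}
A good summary of a data set consists of a few items that do not resemble one another. If the similarities among $m$ items are recorded in a positive semidefinite kernel $K$, a DPP produces such a summary by drawing a subset $S$ with probability proportional to $\det(K_{S,S})$. Efficient exact samplers exist for this distribution and for the $k$-DPP, in which $|S|=k$ is fixed \cite{HKPV,DR,KT}. Often the items also carry labels that split them into $p$ parts, and the summary must contain exactly $k_l$ items from part $l$. Conditioning on these quotas gives the Partition-DPP.

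Kathuria and Deshpande \cite{KD} showed how to sample a Partition-DPP one item at a time, extending the volume sampling algorithm of Deshpande and Rademacher \cite{DR}. Their main theorem (Theorem 3.2 in \cite{KD}) expresses the law of the next item through coefficients of multivariate characteristic polynomials. They obtain these coefficients by multivariate interpolation, once for each candidate item in each round. For $K=AA^\top$ with $A\in\R^{m\times n}$, their running time is $\mathcal{O}(m^{p+4}nk/p^p)$.

The simplest earlier proof of the sampling result that we know is due to Celis, Deshpande, Kathuria, Straszak and Vishnoi (Corollary 3.1 in \cite{CDKSV}). Their method also covers budget constraints and other measures. For Partition-DPPs it has four ingredients.
\begin{enumerate}
\item The generating polynomial of the DPP is written as a determinant, using Sylvester's identity and the expansion of the characteristic polynomial in principal minors.
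\item This determinant is evaluated at many points by Gaussian elimination.
\item The partition function is recovered from these values by interpolation in $p$ variables.
\item A general equivalence between counting and sampling turns this into a sampler.
\end{enumerate}
Later work treats many parts at the price of exactness. Celis et al.\ \cite{Fair} give a fast approximate sampler for balanced instances. Chen and Liu (Corollary C.13 in \cite{CL}) use Markov chains and convex programming to approximate the partition function under any matroid constraint.

Our purpose is to prove the marginal formula and the sampling result of \cite{KD}, in full, by a more direct route. We replace the first three ingredients above by a single expansion of a minor along its first row (Lemma \ref{lem:rec}). This gives the marginals for given quotas from a matrix recurrence over smaller quotas. In place of the fourth we use one step of row reduction (Lemma \ref{lem:cond}). The proof assumes only the elementary properties of determinants, and the sampler needs no subroutine beyond matrix multiplication. A polynomial occurs just once, to put the marginal formula into the notation of \cite{KD}. The separate results of \cite{KD} on MAP inference and hardness are not treated here.

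Both lemmas have a history. For $p=1$ our recurrence is the Faddeev--LeVerrier algorithm \cite{FF}, and the description of its matrices as sums of minors is classical (see, e.g., Reilly \cite{Reilly}). For general $p$ it is an instance of the recurrence for the generalized Newton transformation, which Andrzejewski, Koz{\l}owski and Niedzia{\l}omski introduced in differential geometry (Theorem 3.2 and Proposition 3.3 in \cite{AKN}). They derive it by differentiating a determinantal polynomial and expanding an inverse in a power series. The scheme of picking one item and projecting the rest is that of \cite{DR,KD}. What we add is the observation that the recurrence carries the Partition-DPP marginals on its diagonal, so that proving it directly on minors removes the passage to a polynomial and back. We are not aware of an earlier use of it for Partition-DPPs.

\section{Setup and basic definitions}
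The ground set $[m]=\{1,\dotsc,m\}$ is split into nonempty parts $\PP_1,\dotsc,\PP_p$ of sizes $\mm=(m_1,\dotsc,m_p)$. Let $I_l$ be the diagonal $m$-by-$m$ matrix with ones in the positions of $\PP_l$ and zeros elsewhere. For $A\in\R^{m\times n}$ with rows $a_1,\dotsc,a_m$, the matrix $\pi_S(A)$ is obtained by projecting every row onto the span of $\{a_i : i\in S\}$.

For an $m$-by-$m$ matrix $K$ and tuples of items $U,V$ of equal length, let $K[U\,|\,V]$ be the determinant with rows $U$ and columns $V$, in the given order. We abbreviate $K[U\,|\,U]$ to $K[U]$, and the empty determinant is $1$. A set is read as an increasing tuple, and $iU$ is $U$ with $i$ placed in front. Note that $K[U\,|\,V]=0$ if $U$ repeats an item, and that $K[U]$ does not depend on the order of $U$.

\begin{definition}{(Type)}
An item $i\in\PP_l$ has type $\tau(i)=e_l$, the $l$-th unit vector of $\Z^p$. The type of a set or tuple is the sum of the types of its entries. For $q\in\Z^p$ put $|q|=q_1+\dotsb+q_p$ and
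\[
Z_q(K)=\sum_{T\subseteq[m]\,:\,\tau(T)=q}K[T].
\]
An empty sum is zero, as happens when $q$ has a negative entry.
\end{definition}

\begin{definition}{(Partition-DPP)}
Let $K$ be positive semidefinite with $Z_q(K)>0$. The Partition-DPP with quotas $q$ gives each set $T$ of type $q$ probability $K[T]/Z_q(K)$. Listing this set in uniformly random order gives a tuple $X$, whose law we call $\DD(K,q)$. Thus
\[
\Pr(X=U)=\frac{K[U]}{|q|!\,Z_q(K)}\qquad\text{for every tuple $U$ of type $q$.}
\]
\end{definition}

The input quotas are $\kk=(k_1,\dotsc,k_p)$, with $k=|\kk|\ge1$. The next definition is needed only to state the formula of \cite{KD}.

\begin{definition}{(Multivariate Characteristic Polynomial)}
For $d\in\Z^p$, let $c_d(K)$ be the coefficient of $x_1^{d_1}\dotsm x_p^{d_p}$ in $\det(K-x_1I_1-\dotsb-x_pI_p)$.
\end{definition}

\section{Main Results}
We first compute the marginals of a Partition-DPP and then use them to sample. Each statement is followed by the idea of its proof. The complete proofs are in the Appendix.

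\subsection{Marginals of Partition-DPPs}
To pick the first item we need, for each $i$, the total weight of the sets of type $q$ that contain $i$. We place these $m$ numbers on the diagonal of a matrix $M_q$, and fill in row $i$ by letting the first column of each minor vary:
\begin{equation}\label{eq:M}
M_q(i,j)=\sum_{T\subseteq[m]\,:\,\tau(T)=q-\tau(i)}K[iT\,|\,jT].
\end{equation}
The off-diagonal entries are exactly what is needed to close a recurrence.

\begin{lemma}\label{lem:rec}
Let $K\in\R^{m\times m}$ and write $Z_q=Z_q(K)$. Then $Z_0=1$, $M_0=0$, and for every nonzero $q\in\Z_{\ge0}^p$,
\begin{equation}\label{eq:rec}
M_q=\sum_{l\,:\,q_l>0}I_lK\left(Z_{q-e_l}I-M_{q-e_l}\right),\qquad Z_q=\frac{\tr M_q}{|q|}.
\end{equation}
\end{lemma}
\begin{proof}(\textit{Sketch.})
Expand each minor in \eqref{eq:M} along its first row. For the trace, note that each set is counted once for each of its items.
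\end{proof}

In the language of \cite{AKN}, the matrices $Z_qI-M_q$ form the generalized Newton transformation of $(I_1K,\dotsc,I_pK)$. We do not use this fact.

\subsection{Sampling from Partition-DPPs}
For $K=AA^\top$ and an item $i$ with $K_{ii}>0$, define the $m$-by-$m$ matrix $K/i$ by
\[
(K/i)_{rs}=K_{rs}-K_{ri}K_{is}/K_{ii}.
\]
This is the Gram matrix of the vectors $a_r-(K_{ri}/K_{ii})a_i$, that is, of the rows of $A$ projected orthogonally to $a_i$. In particular it is positive semidefinite. If $K_{ii}=0$, then $a_i=0$ and we put $K/i=K$.

\begin{lemma}\label{lem:cond}
Let $X\sim\DD(K,q)$ with $q\ne0$. Then
\[
\Pr(X_1=i)=\frac{M_q(i,i)}{|q|\,Z_q(K)}=\frac{K_{ii}\,Z_{q-\tau(i)}(K/i)}{|q|\,Z_q(K)}.
\]
If this is positive, then given $X_1=i$ the rest of $X$ has law $\DD(K/i,\,q-\tau(i))$.
\end{lemma}
\begin{proof}(\textit{Sketch.})
Clearing the first column gives $K[iU]=K_{ii}\,(K/i)[U]$. Now sum over $U$.
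\end{proof}

Iterating this lemma gives the main theorem of \cite{KD}.

\begin{theorem}[Theorem 3.2 in \cite{KD}]\label{thm:marg}
Let $X\sim\DD(AA^\top,\kk)$, let $0\le t<k$, and suppose that $\Pr(X_1=i_1,\dotsc,X_t=i_t)>0$. Put $S=\{i_1,\dotsc,i_t\}$ and $B=A-\pi_S(A)$, with rows $b_1,\dotsc,b_m$. For $i\in\PP_j$ put $C_i=A-\pi_{S\cup\{i\}}(A)$. Then
\[
\Pr(X_{t+1}=i\mid X_1=i_1,\dotsc,X_t=i_t)
=\frac{\|b_i\|^2\,\bigl|c_{\mm-\kk+\tau(S)+e_j}(C_iC_i^\top)\bigr|}{(k-t)\,\bigl|c_{\mm-\kk+\tau(S)}(BB^\top)\bigr|}.
\]
\end{theorem}
\begin{proof}(\textit{Sketch.})
Apply Lemma \ref{lem:cond} $t+1$ times, and use linearity of the determinant in its rows to identify $Z_q$ with $|c_{\mm-q}|$.
\end{proof}

The sampler, Algorithm \ref{alg:main}, bypasses the coefficients. It reads its probabilities off the diagonal of $M_q$.

\begin{algorithm}[ht]
\caption{Partition-DPP sampling by a matrix recurrence}
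\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} Positive semidefinite $K$, parts $\PP_1,\dotsc,\PP_p$, quotas $\kk$ with $Z_\kk(K)>0$
\STATE {\bfseries Output:} A set $S$ of type $\kk$, drawn with probability $K[S]/Z_\kk(K)$
\STATE $S\leftarrow\emptyset$, \ $q\leftarrow\kk$
\WHILE{$q\ne0$}
\STATE For the current $K$, compute $M_u$ and $Z_u$ by \eqref{eq:rec} for all $0\le u\le q$, in lexicographic order.
\STATE Draw $i$ with probability $M_q(i,i)/\tr M_q$.
\STATE $S\leftarrow S\cup\{i\}$, \ $K\leftarrow K/i$, \ $q\leftarrow q-\tau(i)$
\ENDWHILE
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg:main} samples exactly from the Partition-DPP with kernel $K$ and quotas $\kk$. It makes $k$ random draws and $\mathcal{O}(km^3N)$ arithmetic operations, where
\[
N=\prod_{l=1}^p(k_l+1)\le\min\left\{(1+k/p)^p,\;2^k\right\}.
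\]
\end{theorem}
\begin{proof}(\textit{Sketch.})
The two lemmas give correctness. Each round computes at most $N$ matrices, each for the price of one matrix product.
\end{proof}

Forming $K=AA^\top$ costs a further $\mathcal{O}(m^2n)$. For constant $p$ the total is $\mathcal{O}(m^2n+m^3k^{p+1})$, which is within the bound $\mathcal{O}(m^{p+4}nk/p^p)$ of \cite{KD} since $k\le m$. The kernel may be singular. The only hypothesis, $Z_\kk(K)>0$, says that the distribution exists, and the first round computes $Z_\kk(K)$ and so can check it. For rational input all numbers have polynomial bit length, as shown at the end of the Appendix.

\section{A Worked Example}
Take $\PP_1=\{1,2\}$, $\PP_2=\{3\}$, $\kk=(1,1)$ and the kernel $K$ below. The recurrence starts with $M_{e_l}=I_lK$, so $Z_{e_1}=4$ and $Z_{e_2}=2$. One more step gives $M_\kk$:
\[
K=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad
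M_{\kk}=I_1K(2I-I_2K)+I_2K(4I-I_1K)=\begin{pmatrix}4&2&0\\2&3&0\\-1&2&7\end{pmatrix}.
\]
Hence $Z_\kk=7$, and the first item is $1$, $2$ or $3$ with probability $\frac4{14}$, $\frac3{14}$ or $\frac7{14}$. After item $1$ or $2$, the second item must be $3$. After item $3$, the kernel $K/3$ has diagonal $(2,\frac32,0)$, so item $1$ follows with probability $\frac47$. The output is therefore $\{1,3\}$ with probability $\frac4{14}+\frac7{14}\cdot\frac47=\frac47$. This agrees with the weights $K[\{1,3\}]=4$ and $K[\{2,3\}]=3$.

\section*{Conclusions and Future Work}
Exact sampling from Partition-DPPs follows from two elementary operations on a minor. Expanding its first row computes the marginals, and clearing its first column conditions on an item. Our guarantees concern exact arithmetic. Since the recurrence involves cancellation, a numerically stable version would be useful in practice. It would also be interesting to update the matrices $M_u$ cheaply between rounds instead of recomputing them.

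\section*{APPENDIX}
\subsection*{Marginals of Partition-DPPs}
\begin{proof}(of Lemma \ref{lem:rec})
The values at $q=0$ follow from the definitions. The terms of \eqref{eq:M} with $i\in T$ vanish, so $M_q(i,i)$ is the sum of $K[S]$ over the sets $S\ni i$ of type $q$. Each such set has $|q|$ items, hence $\tr M_q=|q|Z_q$.

Expansion along the first row gives
\[
K[iT\,|\,jT]=K_{ij}\,K[T]-\sum_{r\in T}K_{ir}\,K[\,r(T\setminus r)\,|\,j(T\setminus r)\,].
\]
Indeed, if $r$ is the $s$-th item of $T$, the cofactor of $K_{ir}$ is $(-1)^sK[T\,|\,j(T\setminus r)]$, and moving row $r$ to the top contributes $(-1)^{s-1}$.

Let $i\in\PP_l$. If $q_l=0$, row $i$ is zero on both sides of the matrix identity in \eqref{eq:rec}. Otherwise, sum the expansion over all sets $T$ of type $u=q-e_l$. For fixed $r$, the set $T\setminus r$ runs over the sets of type $u-\tau(r)$ that avoid $r$, and the sets that contain $r$ contribute nothing to $M_u(r,j)$. Therefore
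\[
M_q(i,j)=K_{ij}Z_u-\sum_{r=1}^mK_{ir}M_u(r,j),
\]
which is entry $(i,j)$ of that identity.
\end{proof}

\subsection*{Sampling from Partition-DPPs}
\begin{proof}(of Lemma \ref{lem:cond})
For any tuples $U,V$ of equal length,
\begin{equation}\label{eq:elim}
K[iU\,|\,iV]=K_{ii}\,(K/i)[U\,|\,V].
\end{equation}
If $K_{ii}>0$, this follows by subtracting multiples of the first row to clear the first column. If $K_{ii}=0$, the first row is zero and both sides vanish. So for every tuple $U$ of type $q-\tau(i)$,
\[
\Pr(X=iU)=\frac{K[iU]}{|q|!\,Z_q(K)}=\frac{K_{ii}\,(K/i)[U]}{|q|!\,Z_q(K)}.
\]
Summing over $U$ gives both formulas for $\Pr(X_1=i)$, since tuples with a repeated item contribute zero and each set has $(|q|-1)!$ orderings. As a function of $U$, the right side is proportional to $(K/i)[U]$, which gives the conditional law.
\end{proof}

\begin{proof}(of Theorem \ref{thm:marg})
For any set $S$, the span of $\{a_r:r\in S\cup\{i\}\}$ is the orthogonal sum of the span of $\{a_r:r\in S\}$ and $\R b_i$. So $C_i$ is $B$ projected orthogonally to $b_i$, that is, $(BB^\top)/i=C_iC_i^\top$. Hence $t$ applications of Lemma \ref{lem:cond} show that, given $X_1=i_1,\dotsc,X_t=i_t$, the rest of $X$ has law $\DD(BB^\top,q)$ with $q=\kk-\tau(S)$. By one more application, the required probability is
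\[
\frac{\|b_i\|^2\,Z_{q-e_j}(C_iC_i^\top)}{(k-t)\,Z_q(BB^\top)}.
\]
Finally, for any $m$-by-$m$ matrix $L$, linearity in each row gives
\[
\det\Bigl(L-\sum_lx_lI_l\Bigr)=\sum_{T\subseteq[m]}L[T]\prod_l(-x_l)^{m_l-|T\cap\PP_l|},
\]
where $T$ is the set of rows taken from $L$. So $Z_u(L)=|c_{\mm-u}(L)|$ for every positive semidefinite $L$ and every $u\in\Z^p$. Substituting this gives the theorem.
\end{proof}

\begin{proof}(of Theorem \ref{thm:alg})
We show by induction on $|q|$ that the loop, started from a positive semidefinite $K$ with $Z_q(K)>0$, draws a tuple with law $\DD(K,q)$. This is trivial for $q=0$. Otherwise, by Lemmas \ref{lem:rec} and \ref{lem:cond}, the first item $i$ has the law of $X_1$, and any $i$ that can be drawn has $Z_{q-\tau(i)}(K/i)>0$. By induction the later items have law $\DD(K/i,q-\tau(i))$, which is the correct conditional law by Lemma \ref{lem:cond}.

The matrix $I_lK$ has at most $m_l$ nonzero rows, so one use of \eqref{eq:rec} costs $\sum_l\mathcal{O}(m_lm^2)=\mathcal{O}(m^3)$. Each of the $k$ rounds uses \eqref{eq:rec} fewer than $N$ times and spends $\mathcal{O}(m^2)$ on the rest. The bounds on $N$ follow from the AM--GM inequality and from $k_l+1\le2^{k_l}$.
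\end{proof}

\paragraph{Bit length.}
A rational kernel can be scaled to an integer kernel $K$ without changing the distribution. Once the items $S$ have been drawn, repeated use of \eqref{eq:elim} shows that the minors of the current kernel are $K[SU\,|\,SV]/K[S]$, where $SU$ denotes concatenation. So every $Z_u$, and every entry of $M_u$ and of the current kernel, is a sum of at most $2^m$ signed minors of $K$ divided by the integer $K[S]$. These numbers have polynomial bit length, and so do the sums of products formed in \eqref{eq:rec}. After clearing the denominator $K[S]$, each draw needs one uniform integer from a range of polynomial bit length. Rejection sampling with fair coins produces it exactly, in at most two trials on average.

\end{document}
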